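\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sample complexity of data-driven rectification and stabilization of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many noise-free input--state samples are needed to stabilize an unknown switched linear system with $n$ states, $m$ inputs and $Q$ modes under arbitrary switching by mode-dependent linear feedback. One experiment can succeed for almost every system exactly when $Q(n-m)<n$. The least number of samples is then $(2Q-1)n+1$, and feedback rectification attains it. For almost every system, no adaptive experiment yields rectification with prescribed poles from fewer samples, and free poles save at most $Q$ samples. Other designs do better if an arbitrarily small failure probability is accepted. For $m\ge n$ and freely selectable states, $\lceil 4n/3\rceil$ adaptively chosen samples per mode yield a common quadratic Lyapunov function.
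\end{abstract}

\section{Introduction}

A switched linear system may be unstable although each of its modes is stable~\cite{Liberzon}. The feedback gains of the different modes therefore have to be designed jointly, usually so that the closed loop has a common quadratic Lyapunov function (CQLF).

One constructive approach is to assign common eigenvectors. Haimovich and Braslavsky showed that simultaneous triangularization by feedback is generically possible when there are sufficiently many inputs~\cite{HB13}, see also~\cite{Hai16}. Feedback rectification~\cite{HGWTR} asks for a common eigenvector basis.

Schmitz, Gernandt, Honecker and Worthmann~\cite{SGHW} characterized when exact data are informative for rectification in the sense of~\cite{vW20}, and noisy data are treated in~\cite{GSHW}. By their results, $n$ samples per mode are necessary. For a rectifiable system, $n+m$ linearly independent samples per mode are sufficient, since they identify it. Their aircraft example succeeds with data of rank $n+m-1$. This raises two questions. How far below identification can one go? And does the structure imposed by rectification cost data?

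For a single mode, shortest identification experiments are known~\cite{vW22,CvWR}. Recent work studies online input design for control~\cite{WRLL} and minimal open-loop experiments for robust stabilization~\cite{PD}. Switched systems are stabilized from data in~\cite{Eising}. We are not aware of earlier results on the least number of samples that stability under arbitrary switching requires.

In this paper, we answer both questions for generic systems and exact data. With
\begin{equation*}
T_*:=(2Q-1)n+1,
\end{equation*}
our results are the following.
\begin{itemize}
\item Every experiment with fewer than $T_*$ samples, adaptive or not, fails to be informative for stabilization on a set of systems of positive measure. If $Q(n-m)<n$, rectification succeeds with $T_*$ samples for almost every system (Theorem~\ref{thm:exact}).
\item For almost every system, even one common eigenvector requires $T_*$ samples with prescribed poles and $T_*-Q$ samples with free poles. If $Qm\le(Q-1)(n-1)$, almost every system that is rectifiable with given simple real poles must be identified in order to be rectified (Theorem~\ref{thm:rect} and Corollary~\ref{cor:planted}).
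\item Offline experiments with fewer than $T_*$ samples fail with probability close to one on Gaussian systems of large variance, whatever the design method (Theorem~\ref{thm:offline}).
\item If each mode is probed at states computed from the data of the earlier modes, and $m\ge n$, then $\lceil4n/3\rceil$ samples per mode yield a CQLF with probability arbitrarily close to one. A version holds for some $m<n$ (Theorem~\ref{thm:staged}).
\item The count $\lceil4n/3\rceil$ is optimal for $n=2,3$. For experiments of the same staged type it cannot be lowered to $6n/5$ (Theorem~\ref{thm:lower}).
\end{itemize}
Thus rectification wastes no data offline. With adaptive experiments and $m\ge n$, it needs about one and a half times as many samples as our construction when $n$ and $Q$ are large.

Section~\ref{sec:prelim} describes the experiments. Section~\ref{sec:main} states and proves the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open.\\

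\noindent\textbf{Notation}.
Throughout, $n,Q\ge2$, $m\ge1$ and $\mathcal Q=\{1,\dots,Q\}$. Vectors carry the Euclidean norm and matrices the spectral norm. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $e_j$ is the $j$th unit vector. A standard Gaussian matrix has independent $N(0,1)$ entries. A random subspace of given dimension is \emph{uniform} if its law is invariant under orthogonal maps. Transcendence degree is denoted by $\td$.

\section{Preliminaries}\label{sec:prelim}

Subsection~\ref{ssec:exp} introduces experiments and recalls which closed loops the data allow. Subsection~\ref{ssec:gauss} describes the data of a random system.

\subsection{Experiments and data informativity}\label{ssec:exp}

We consider
\begin{equation*}
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad \sigma(k)\in\mathcal Q,
\end{equation*}
with unknown $A_q\in\R^{n\times n}$, $B_q\in\R^{n\times m}$ and feedback $u_k=F_{\sigma(k)}x_k$.

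An \emph{experiment} takes a bounded number of samples. For each sample it selects a mode $q$, a state $x$ and an input $u$, and observes $x^+=A_qx+B_qu$. The selection is any measurable function of the earlier observations and of an independent random seed. This includes trajectories under arbitrary feedback and switching. We single out two classes.

\begin{definition}
An experiment is \emph{offline} if either all triples $(q,x,u)$ are fixed in advance, or each mode is run from the zero state with an input sequence fixed in advance. It is \emph{staged} if it visits the modes in the order $1,\dots,Q$ and selects all samples of a mode at once, using the data of the earlier modes.
\end{definition}

We discard a sample whose pair $(x,u)$ is a linear combination of earlier pairs of the same mode, since it carries no information. The remaining $T_q$ samples of mode $q$ form the columns of $X_q$, $U_q$ and $X_q^+$. Put
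\begin{equation*}
r_q:=T_q-n,\qquad
\cR_q:=\im\begin{bmatrix}X_q\\X_q^+\end{bmatrix},\qquad
\cB_q:=\{y:(0,y)\in\cR_q\}.
\end{equation*}
Then $r_q\le m$, with equality if and only if the data identify mode $q$. Moreover,
\begin{equation}\label{eq:count}
\sum_qT_q<T_*\quad\Longleftrightarrow\quad\sum_q(n-r_q)\ge n .
\end{equation}

A pair $(A,B)$ is \emph{consistent} with the data of mode $q$ if $X_q^+=AX_q+BU_q$. The data are \emph{informative for stabilization} if there are gains $F_q$ for which every consistent closed loop is globally uniformly exponentially stable under arbitrary switching. They are \emph{informative for rectification} with diagonal matrices $\{\Lambda_q\}$ if there are gains $F_q$ and a nonsingular $V$, compatible with complex conjugation, such that $(A+BF_q)V=V\Lambda_q$ for all $q$ and all consistent pairs~\cite{SGHW}.

Call $M_q\in\R^{n\times n}$ \emph{realizable} if $(x,M_qx)\in\cR_q$ for all $x$. Then $X_qG=I$ and $X_q^+G=M_q$ for some $G$, and $F_q=U_qG$ gives $A+BF_q=M_q$ for all consistent pairs. The following converse is contained in \cite[Theorem~16]{vW20} and \cite[Theorem~9]{SGHW}.

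\begin{lemma}\label{lem:real}
If $F_q$ stabilizes all pairs consistent with the data of mode $q$, or rectifies all of them with the same $V$ and $\Lambda_q$, then $A+BF_q$ is the same realizable matrix for all these pairs.
\end{lemma}

If a realizable matrix exists, then $\rank X_q=n$ and $\dim\cB_q\le\dim\ker X_q=r_q$. We also use that $M_1,\dots,M_Q$ are not stable under arbitrary switching if
\begin{equation}\label{eq:expand}
\max_q\|M_qx\|>\|x\|\qquad\text{for all }x\ne0 .
\end{equation}

\subsection{Gaussian systems}\label{ssec:gauss}

Under the law $\Prob_\beta$, $\beta>0$, all entries of all matrices $[A_q\ B_q]$ are independent and $N(0,\beta^2)$. A statement holds \emph{for almost every system} if it holds $\Prob_1$-almost surely, the seed included.

Orthonormalize the pairs $(x,u)$ of mode $q$ in the order in which they were selected, and apply the same column operations to $X_q^+$. This gives
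\begin{equation}\label{eq:hat}
\cR_q=\im\begin{bmatrix}\hat X_q\\ \hat Y_q\end{bmatrix},\qquad\|\hat X_q\|\le1 .
\end{equation}
The next observation is a standard tool for matrix--vector query lower bounds, see, e.g.,~\cite{SAR}.

\begin{lemma}\label{lem:gauss}
Under $\Prob_\beta$, each new column of $\hat Y_q$ is $N(0,\beta^2I)$ and independent of the past, including the current selection. In particular, given the past, each retained observation $x^+$ has an everywhere positive density.
\end{lemma}

\begin{proof}
By induction, the restrictions of the maps $[A_q\ B_q]$ to the orthogonal complements of the pairs selected so far are, given the past, independent Gaussian maps with variance $\beta^2$. A new sample reveals the value of one of them on a unit vector determined by the past. This value is independent of the restriction to the complement of that vector.
\end{proof}

Suppose that all samples of mode $q$ are selected at once, that $\rank X_q=n$, and that $r_q<n$. An orthogonal column transformation turns $\hat X_q$ into $[S\ 0]$ with $S$ nonsingular and $\|S\|\le1$. It turns $\hat Y_q$ into a Gaussian matrix $[Y\ Z]$. Let the columns of $W$ be an orthonormal basis of $(\im Z)^\perp$, chosen without using $Y$. Then
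\begin{equation}\label{eq:batch}
(S\xi,S\xi^+)\in\cR_q\quad\Longleftrightarrow\quad W^\top S\xi^+=\beta\,\Xi\,\xi ,
\end{equation}
where $\Xi=W^\top Y/\beta$ is a standard Gaussian $(n-r_q)\times n$ matrix, independent of $S$, $Z$ and the earlier data.

\section{Sample complexity}\label{sec:main}

Subsections~\ref{ssec:exact}--\ref{ssec:offline} give three settings in which $T_*$ is the decisive number. Subsection~\ref{ssec:staged} constructs an experiment with fewer samples, and Subsection~\ref{ssec:lower} limits further savings.

\subsection{Experiments that succeed for almost every system}\label{ssec:exact}

From now on, $\Lambda_q=\operatorname{diag}(\lambda_{q,1},\dots,\lambda_{q,n})$ are fixed matrices, each with distinct diagonal entries in $(-1,1)$.

\begin{theorem}\label{thm:exact}
\leavevmode
\begin{itemize}
\item[\rm(i)] Every experiment with fewer than $T_*$ samples fails to be informative for stabilization with positive $\Prob_1$-probability. If $Q(n-m)\ge n$, this holds for every experiment.
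\item[\rm(ii)] If $Q(n-m)<n$, there is an offline experiment with $T_*$ samples, consisting of one trajectory per mode, that is informative for rectification with $\{\Lambda_q\}$ for almost every system. It is then also informative for stabilization.
\end{itemize}
\end{theorem}

The dimension count behind (ii) is familiar from model-based design~\cite{HB13,Hai16,HGWTR}. The point is that no other experiment or method improves on it.

\begin{proof}
(i) If $Q(n-m)\ge n$, then $\sum_qT_q\le Q(n+m)<T_*$. So in both cases $\sum_q(n-r_q)\ge n$.

Choose $A_1^0,\dots,A_Q^0$ such that any $n$ of their $Qn$ rows form a matrix with smallest singular value at least $2\sqrt Q$. Scaled Vandermonde rows will do. For all nonnegative integers $r_q$ with $\sum_q(n-r_q)\ge n$ and all unit vectors $x$,
\begin{equation}\label{eq:target}
\max_{q:\,r_q<n}\dist\bigl(A_q^0x,\spn\{e_1,\dots,e_{r_q}\}\bigr)\ge2 .
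\end{equation}
By compactness, there is $\eta>0$ such that the left-hand side stays above $1$ when each $A_q^0$ is perturbed by at most $n\eta$ and, in each mode, each $e_j$ by at most $\eta$.

We follow the experiment and maintain matrices $\hat A_q$, initially equal to $A_q^0$. For a retained sample of mode $q$, let $x^\perp$ be the component of $x$ orthogonal to the earlier states of that mode.
\begin{itemize}
\item If $x^\perp\ne0$, we require $\|x^+-\hat A_qx\|<\eta\|x^\perp\|$ and add $(x^+-\hat A_qx)(x^\perp)^\top/\|x^\perp\|^2$ to $\hat A_q$. This does not change $\hat A_q$ on the earlier states.
\item If $x^\perp=0$ for the $j$th time in mode $q$, we put $b_{q,j}=x^+-\hat A_qx$. If $j\le n$, we require $\|b_{q,j}-e_j\|<\eta$.
\end{itemize}
By Lemma~\ref{lem:gauss}, each requirement has positive conditional probability. Hence all of them hold with positive probability.

On this event $\|\hat A_q-A_q^0\|\le n\eta$. If realizable $M_1,\dots,M_Q$ exist, the second case has occurred exactly $r_q$ times in mode $q$, and
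\[
M_qx\in\hat A_qx+\spn\{b_{q,1},\dots,b_{q,r_q}\}\qquad\text{for all }x.
\]
The perturbed form of \eqref{eq:target} gives \eqref{eq:expand}. By Lemma~\ref{lem:real}, the data are not informative.

(ii) Choose $1\le r_q\le\min\{m,n\}$ with $\sum_q(n-r_q)=n-1$. Run mode $q$ from the zero state with the input $e_1$, then $n$ zero inputs, and then $e_2,\dots,e_{r_q}$. If $(A_q,B_qe_1)$ is controllable, the sampled pairs span $\R^n\times\spn\{e_1,\dots,e_{r_q}\}$. Thus $\cR_q=\{(x,A_qx+\tilde B_qw)\}$, where $\tilde B_q$ consists of the first $r_q$ columns of $B_q$.

For each $i$, the system
\begin{equation}\label{eq:eig}
(\lambda_{q,i}I-A_q)v=\tilde B_qw_q,\qquad q\in\mathcal Q,
\end{equation}
has $Qn$ equations and $Qn+1$ unknowns. Its signed maximal minors form a solution, whose $v$-part we call $v_i$. If $V=[v_1\ \cdots\ v_n]$ is nonsingular, every $V\Lambda_qV^{-1}$ is realizable. It remains to show that the polynomial $\det V$ is not identically zero.

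Take $A_q=\Lambda_q$, and let the columns of $\tilde B_q$ be a basis of $\ker C_q$ for a generic $C_q\in\R^{(n-r_q)\times n}$. Then \eqref{eq:eig} reduces to the $n-1$ equations $C_q(\lambda_{q,i}I-\Lambda_q)v=0$, and $v$ determines the $w_q$. The $i$th column of the coefficient matrix vanishes. Its other entries are nonzero multiples of distinct entries of the $C_q$, so they form a nonsingular matrix. Hence \eqref{eq:eig} has full row rank and $v_i$ is a nonzero multiple of $e_i$.
\end{proof}

\subsection{Adaptive experiments for feedback rectification}\label{ssec:rect}

Theorem~\ref{thm:exact} does not exclude that a shorter experiment succeeds for most systems. For rectification with prescribed poles, it succeeds for almost none.

We also cover systems that are rectifiable by construction. Every system that is rectifiable with $\{\Lambda_q\}$ has the form
\begin{equation}\label{eq:planted}
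[A_q\ B_q]=[V\Lambda_qV^{-1}\ \ 0]+E_q\Theta_q,\qquad E_q\in\R^{n\times m},\quad\Theta_q\in\R^{m\times(n+m)},
\end{equation}
with real $V$; take $E_q=B_q$ and $\Theta_q=[-F_q\ \,I]$. Conversely, almost every choice of $(V,E_q,\Theta_q)$ gives a rectifiable system. The phrase \emph{almost every rectifiable system} refers to these parameters.

\begin{theorem}\label{thm:rect}
Fix an experiment and a finite set $\mathcal L\subset\C$. For almost every system the following holds. If there are realizable $M_1,\dots,M_Q$ and $0\ne v\in\C^n$ with $M_qv=\mu_qv$ for all $q$, then
\begin{equation}\label{eq:rect}
\sum_qT_q\ge T_*-Q,\qquad\text{and}\qquad\sum_qT_q\ge T_*\ \text{ if all }\mu_q\in\mathcal L .
\end{equation}
If $m<n$, then for almost every rectifiable system the same hypothesis implies that \eqref{eq:rect} holds or that the data identify every mode.
\end{theorem}

\begin{proof}
Let $\F_0$ be the field generated by $\mathcal L$ over the rationals. Enlarge it by alternately adjoining the entries of the selected pair $(x,u)$ and of the observation $x^+$. All these fields are countable. By Lemma~\ref{lem:gauss}, almost surely the entries of each retained $x^+$ are algebraically independent over the preceding field. The rest of the argument is deterministic.

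Scale $v$ so that one entry equals $1$, and let $\omega=(v,\mu_1,\dots,\mu_Q)$. Suppose that a block $z$ of $N$ algebraically independent numbers is adjoined to a field $\F$. We define its \emph{defect} as
\[
N-\td\bigl(\F(\omega,z)/\F(\omega)\bigr)
=\td\bigl(\F(\omega)/\F\bigr)-\td\bigl(\F(\omega,z)/\F(z)\bigr)\ge0 .
\]
The transcendence degree of $\omega$ cannot increase when the base field grows. Hence the defects sum to at most $\td(\F_0(\omega)/\F_0)$. This is at most $n-1+Q$, and at most $n-1$ if all $\mu_q\in\mathcal L$.

Fix $q$. Consider the first sample $(x,x^+)$ after which $(v,\mu_qv)$ lies in the complex span of the state pairs of mode $q$. This span is also generated by $(v,\mu_qv)$ and the earlier pairs. It is therefore defined over $\F(\omega)$, where $\F$ is the field preceding $x^+$. Its fiber over $x$ is an affine space defined over $\F(\omega)$ that contains $x^+$ and has dimension at most $\dim\ker X_q=r_q$. So the defect of $x^+$ is at least $n-r_q$. Summing over $q$ gives \eqref{eq:rect}.

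Now consider \eqref{eq:planted} with standard Gaussian parameters and $m<n$. Include the entries of $V$ and of the $\Lambda_q$ in $\F_0$. Adjoin first the blocks $E_1,\dots,E_Q$. Then follow the experiment, with the block $z=\Theta_q\bigl[\begin{smallmatrix}x\\u\end{smallmatrix}\bigr]\in\R^m$ in place of $x^+=V\Lambda_qV^{-1}x+E_qz$. Lemma~\ref{lem:gauss} applies to the $\Theta_q$ when $V$ and the $E_q$ are regarded as part of the seed. So each block is almost surely algebraically independent over the preceding field.

The complex span of the pairs $(x,z)$ of mode $q$ contains a pair $(v,w_q)$ with
\begin{equation}\label{eq:Ew}
E_qw_q=(\mu_qI-V\Lambda_qV^{-1})v .
\end{equation}
Since $E_q$ is injective, $w_q$ is defined over $\F_0(\omega,E_q)$. The argument above shows that some block $z$ of mode $q$ has defect at least $m-r_q$.

If $v$ is not a multiple of a column of $V$, then $w_q\ne0$. By \eqref{eq:Ew}, one column of $E_q$ is then rational over $\F_0(\omega)$ in the other columns and the $m$ entries of $w_q$. So $E_q$ has defect at least $n-m$. Each mode again contributes at least $n-r_q$, and \eqref{eq:rect} follows.

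Otherwise $v$ is defined over $\F_0$, and hence $v\notin\im E_q$. Then \eqref{eq:Ew} forces $\mu_q$ to be an entry of $\Lambda_q$. Thus all defects vanish, and $r_q=m$ for all $q$.
\end{proof}

Theorem~\ref{thm:rect} also applies to stabilization by simultaneous triangularization. For rectification it gives the exact count for all $n$, $m$ and $Q$.

\begin{corollary}\label{cor:planted}
There is an experiment with $\min\{Q(n+m),T_*\}$ samples that is informative for rectification with $\{\Lambda_q\}$ for almost every rectifiable system. Every experiment with fewer samples fails for almost every such system.

If $Qm\le(Q-1)(n-1)$, then for every experiment and almost every rectifiable system, the data are informative for rectification with some poles only if they identify every mode.
\end{corollary}

\begin{proof}
Use the experiment of Theorem~\ref{thm:exact}(ii), with $r_q=m$ if $Q(n-m)\ge n$. Neither the controllability determinants nor $\det V$ in that proof vanish identically on \eqref{eq:planted}, because this family contains all systems with $A_q=\Lambda_q$.

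The lower bounds follow from Theorem~\ref{thm:rect}. For $m\ge n$ its first part applies, since \eqref{eq:planted} then has a density. For the last claim, note that $T_*-Q=Qn+(Q-1)(n-1)\ge Q(n+m)$.
\end{proof}

\subsection{Offline experiments for stabilization}\label{ssec:offline}

We now drop all structural requirements on the closed loop and accept a positive failure probability. Offline, this saves nothing.

\begin{theorem}\label{thm:offline}
The $\Prob_\beta$-probability that an offline experiment with fewer than $T_*$ samples is informative for stabilization tends to zero as $\beta\to\infty$, uniformly over these experiments.
\end{theorem}

\begin{proof}
We only need to consider $\rank X_q=n$ for all $q$.

Suppose first that all samples are fixed in advance. If $r_q<n$, then \eqref{eq:batch} gives $W^\top M_q=\beta\Xi S^{-1}$ for every realizable $M_q$. The rows of these matrices, over all modes, are independent Gaussian vectors with covariance at least $\beta^2I$. By \eqref{eq:count} we can select $n$ of them to form a square matrix $\Gamma$.

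If \eqref{eq:expand} fails, then $s_n(\Gamma)\le\sqrt Q$. Some column of $\Gamma^{-1}$ then has norm at least $1/\sqrt{nQ}$. Equivalently, some row of $\Gamma$ is within $\sqrt{nQ}$ of the span of the others. Conditioning on the other rows bounds the probability of this event by $n\sqrt{nQ}/\beta$.

Now consider trajectories from the zero state, and let $K_q=\{x:(x,0)\in\cR_q\}=\hat X_q\ker\hat Y_q$. By \eqref{eq:hat}, every realizable $M_q$ satisfies
\[
\|M_qx\|\ge s_n(\hat Y_q)\dist(x,K_q).
\]
For orthogonal $O$, the map $(A_q,B_q)\mapsto(OA_qO^\top,OB_q)$ preserves $\Prob_\beta$ and all ranks, and it sends $K_q$ to $OK_q$. Given the ranks and dimensions, the $K_q$ are therefore independent and uniform.

Since $\dim K_q\le r_q$ almost surely, their codimensions sum to at least $n$. Hence $\min_{\|x\|=1}\max_q\dist(x,K_q)$ is almost surely positive, and its conditional law is one of finitely many that depend only on $n$ and $Q$. By Lemma~\ref{lem:gauss}, $s_n(\hat Y_q)/\beta$ is at least the smallest singular value of a standard Gaussian $n\times n$ matrix. Thus the probability that \eqref{eq:expand} fails for some realizable matrices tends to zero uniformly.
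\end{proof}

\subsection{A staged experiment with fewer samples}\label{ssec:staged}

The preceding results leave one possibility: an adaptive experiment with a small failure probability, followed by a design that does not insist on common eigenvectors.

\begin{theorem}\label{thm:staged}
Let $\ell=\max\{n-m,0\}$, and let $r$ be an integer with
\begin{equation}\label{eq:r}
n+(Q-1)\ell\le3r,\qquad 2r+\ell\le n .
\end{equation}
Let the system be drawn from any given law with a density, and let $\theta,\delta\in(0,1)$. Then there is a staged experiment with $n+r$ samples per mode that, with probability at least $1-\delta$, yields gains $F_q$ and a matrix $P\succ0$ such that
\[
(A+BF_q)^\top P(A+BF_q)\preceq\theta^2P
\]
for all $q$ and all consistent pairs $(A,B)$. If $m\ge n$, one can take $n+r=\lceil4n/3\rceil$.
\end{theorem}

Since $2r\le n$, the total $Q(n+r)$ is smaller than $T_*$.

The idea is to sample each new mode along the axes of the current Lyapunov ellipsoid. In the corresponding coordinates, the new mode has a moderately bounded nilpotent closed loop on a random subspace of codimension $r$. The earlier modes use their $r$ known input directions to steer into that subspace. This costs them a factor that does not depend on the shape of the ellipsoid.

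\begin{proof}
By absolute continuity it suffices to treat $\Prob_1$. Put $h=n-2r$ and $d_q=r-(q-1)\ell$. By \eqref{eq:r},
\[
0\le h\le d_Q\le\dots\le d_0=r+\ell\le n-r .
\]
We prove the following by induction on $q$. For all $\theta,\delta\in(0,1)$ there is a staged experiment on the modes $1,\dots,q$, with $n+r$ samples each, that with probability at least $1-\delta$ yields a nonsingular $S$ and realizable $M_1,\dots,M_q$ such that
\begin{itemize}
\item[(a)] $\|S\|\le1$, and $s_i(S)=1$ for $i\le d_q$;
\item[(b)] $\|S^{-1}M_pS\|\le\theta$ for $p\le q$;
\item[(c)] $\dim\cB_p=r$, and $\|S^{-1}y\|\ge2\|y\|/s_{n-r}(S)$ for $y\in\cB_p$, $p\le q$.
\end{itemize}
For $q=Q$ the theorem follows with $P=S^{-\top}S^{-1}$. For $q=0$ take $S=I$.

Let $q\ge1$. Apply the induction hypothesis with $\delta/2$ and a number $\theta'$ that is fixed at the end, and condition on a successful outcome. Multiplying $S$ from the right by an orthogonal matrix, we may assume that its columns $c_i$ are orthogonal with $\|c_i\|=s_i(S)$.

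\emph{Step 1: the samples.} In mode $q$ we select the pairs
\[
(x_i,u_i)=\begin{cases}
(c_i,\,0),&1\le i\le r+\ell,\\
\bigl(c_i,\,\sqrt{1-\|c_i\|^2}\;e_{i-r-\ell}\bigr),&r+\ell<i\le n,\\
(0,\,e_{i-r-\ell}),&n<i\le n+r.
\end{cases}
\]
They use $n-\ell\le m$ inputs and are mutually orthogonal. Hence $X_q=[S\ 0]$ and $X_q^+=[Y\Delta\ \,Z]$, where $[Y\ Z]$ is standard Gaussian and $\Delta$ is the diagonal matrix of the lengths of the first $n$ pairs. Its diagonal entries lie in $(0,1]$ and equal $1$ except possibly for $d_{q-1}<i\le r+\ell$.

We have $\cB_q=\im Z$. As in \eqref{eq:batch},
\begin{equation}\label{eq:new}
(S\xi,S\xi^+)\in\cR_q\quad\Longleftrightarrow\quad W^\top S\xi^+=\Xi\Delta\xi ,
\end{equation}
where $\Xi$ is a standard Gaussian $(n-r)\times n$ matrix independent of $Z$.

\emph{Step 2: the subspaces.} Let $\mathcal J=\{\xi:\xi_i=0\text{ for }d_{q-1}<i\le r+\ell\}$, so that $\Delta$ is the identity on $\mathcal J$. Put
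\[
K=\ker(\Xi\Delta),\qquad K_1=K\cap\mathcal J .
\]
Almost surely $\dim K=r$, and $K_1$ is a uniform subspace of $\mathcal J$ of dimension $\dim\mathcal J-(n-r)=d_q$. Using the seed, choose a uniform $h$-dimensional subspace $K_0$ of $K_1$. Then $K_0$ is uniform in $\mathcal J$, and both subspaces are independent of $Z$. Define
\[
\Pi=\{\xi:\Xi\Delta\xi\in W^\top SK_0\}\supseteq K .
\]

\emph{Step 3: uniform estimates.} We claim that there is $C\ge1$, depending only on $n,m,Q,r,\delta$, such that with probability at least $1-\delta/2$ the following holds. The space $\Pi$ is a complement of $S^{-1}\cB_p$ for all $p\le q$, and, with $J_p$ the projection onto $\Pi$ along $S^{-1}\cB_p$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
&\|\Xi\|\le C, &&\|S\xi\|\ge\|\xi\|/C\quad(\xi\in K_1),\\
&\|J_p\|\le C\quad(p<q),\qquad &&\|W^\top S\xi\|\ge\|\xi\|/C\quad(\xi\in K_0).
\end{aligned}
\end{equation}

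Consider a linear map $H$ on $\mathcal J$ and an independent uniform $j$-dimensional subspace. On this subspace $\|H\xi\|\ge\chi\,s_j(H)\|\xi\|$, where $\chi$ is the cosine of its largest principal angle with the span of the first $j$ right singular vectors of $H$. The variable $\chi$ is almost surely positive, and its law depends only on the dimensions.

For $H=S|_{\mathcal J}$ we have $s_{d_q}(H)=1$. For $H=W^\top S|_{\mathcal J}$ and $h\ge1$ we have $s_h(H)\ge s_h(W^\top[c_1\ \cdots\ c_h])$. The last variable is positive and has a fixed law, because $c_1,\dots,c_h$ are orthonormal, $\im W$ is uniform, and $h\le n-r$. This proves the two lower bounds in \eqref{eq:bounds}.

In particular $\dim W^\top SK_0=h$. Let the columns of $\Omega\in\R^{(n-r)\times r}$ be an orthonormal basis of the orthogonal complement of this space, chosen as a function of the space. Then $\Pi=\ker(\Gamma\Delta)$ with $\Gamma=\Omega^\top\Xi$. Given $Z$, $K$ and $K_0$, the matrix $\Omega$ is fixed and the law of $\Xi$ is invariant under left multiplication by orthogonal matrices. Consequently, given $Z$, the matrix $\Gamma$ has the law of the first $r$ rows of $\Xi$, that is, it is standard Gaussian.

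Let the columns of $L_p$ be an orthonormal basis of $S^{-1}\cB_p$. Then $\Gamma\Delta L_p$ is almost surely nonsingular for $p\le q$, and
\[
J_p=I-L_p(\Gamma\Delta L_p)^{-1}\Gamma\Delta .
\]
Let $p<q$ and $\xi\in S^{-1}\cB_p$. By (c), the first $n-r$ coordinates of $\xi$ have norm at most $\|S\xi\|/s_{n-r}(S)\le\|\xi\|/2$. Since $\Delta$ does not change the last $r$ coordinates, $s_r(\Delta L_p)\ge1/2$. So $\|(\Gamma\Delta L_p)^{-1}\|$ is at most twice the norm of the inverse of a standard Gaussian $r\times r$ matrix. The claim follows.

\emph{Step 4: the closed loops.} Define
\[
N_p=J_pS^{-1}M_pS\quad(p<q),\qquad N_q=J_qS^{-1}Y\Delta .
\]
The matrices $SN_pS^{-1}$, $p\le q$, are realizable, because $J_p$ changes a vector only by an element of $S^{-1}\cB_p$. They are the new closed-loop matrices. All $N_p$ have their image in $\Pi$, and $\|N_p\|\le C\theta'$ for $p<q$.

The vector $N_q\xi$ is the only solution $\xi^+\in\Pi$ of the equation in \eqref{eq:new}. If $\xi\in\Pi$, there is a solution in $K_0\subseteq\Pi$. If $\xi\in K$, zero is a solution. With \eqref{eq:bounds} we obtain
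\begin{equation}\label{eq:nilp}
N_qK=\{0\},\qquad N_q\Pi\subseteq K_0\subseteq K,\qquad\|N_q|_\Pi\|\le C^2 .
\end{equation}

\emph{Step 5: the new ellipsoid.} Let $\tau=2C^3/\theta$ and $0<\varepsilon\le1/\tau$. Let $D$ act as $1$ on $K$, as $1/\tau$ on $\Pi\cap K^\perp$, and as $\varepsilon$ on $\Pi^\perp$. Then Step~4 and \eqref{eq:nilp} give
\[
\|D^{-1}N_pD\|\le\tau C\theta'\quad(p<q),\qquad
\|D^{-1}N_qD\|\le C^2/\tau+\tau\varepsilon\|N_q\| .
\]
Moreover $\|SD\|\le1$, and $s_{d_q}(SD)\ge1/C$ because $D$ is the identity on $K_1$. Raise the first $d_q$ singular values of $SD$ to $1$. The result has the form $S'=SDG$ with $I\preceq G\preceq CI$, and it satisfies (a).

Conjugation by $G$ increases norms by a factor of at most $C$. So (b) holds if $\theta'=\theta/(C^2\tau)$ and $\tau\varepsilon\|N_q\|\le C^2/\tau$. This choice of $\theta'$ is legitimate because $C$ does not depend on $\theta'$.

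Finally, $s_{n-r}(S')\ge s_n(S)/\tau$ for every $\varepsilon$, whereas
\[
\|S'^{-1}y\|\ge\dist(S^{-1}y,\Pi)/(C\varepsilon).
\]
Since $S^{-1}\cB_p\cap\Pi=\{0\}$ for $p\le q$, property (c) holds for small $\varepsilon$. We choose $\varepsilon$ after seeing the data of mode $q$, which completes the induction.
\end{proof}

\subsection{Limits of staged experiments}\label{ssec:lower}

For staged experiments, the excess over $n$ samples per mode has to grow linearly in $n$. We use the following covering bound \cite[Corollary~5.7]{YC}. A semialgebraic subset of a fixed ball that has dimension at most $d$ can be covered by $O(\beta^d)$ balls of radius $1/\beta$, $\beta\ge1$. The constant depends only on the ambient dimension, the ball, and the number and degrees of the defining polynomials.

\begin{theorem}\label{thm:lower}
As $\beta\to\infty$, the $\Prob_\beta$-probability that the data are informative for stabilization tends to zero uniformly over
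\begin{itemize}
\item[\rm(i)] all experiments with fewer than $Q(n+1)$ samples;
\item[\rm(ii)] all staged experiments with at most $6n/5$ samples in each of two given modes.
\end{itemize}
In particular, the count $Q\lceil4n/3\rceil$ of Theorem~\ref{thm:staged} is optimal for $n\in\{2,3\}$ and $m\ge n$.
\end{theorem}

\begin{proof}
(i) Some mode has $T_q\le n$. A realizable matrix then requires $T_q=n$ and equals $\hat Y_q\hat X_q^{-1}$. It is unstable if $s_n(\hat Y_q)>1$, and Lemma~\ref{lem:gauss} gives the claim.

(ii) Let $p<q$ be the two modes, and put $r=\lfloor n/5\rfloor$. We may assume $\rank X_p=\rank X_q=n$. We may also assume that both representations \eqref{eq:hat} have $n+r$ columns, since appending pairs $(0,y)$ with independent $y\sim N(0,\beta^2I)$ only enlarges $\cR_p$ and $\cR_q$.

Condition on the data before stage $q$. In suitable orthonormal coordinates, \eqref{eq:batch} holds with $S=\operatorname{diag}(s_1,\dots,s_n)$ and $1\ge s_1\ge\dots\ge s_n>0$. Put $s=s_{2r+1}$. Since $n-3r\ge2r$, we can choose $W$ so that its first $2r$ columns $W'$ vanish in the first $2r$ coordinates. Then $\|W'^\top S\|\le s$. Let $\Xi'$ consist of the first $2r$ rows of $\Xi$.

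For a large constant $C$ and all large $\beta$, we have $\|\Xi\|\le C$ and $s_n(\hat Y_p)\ge1+\beta/C$ outside an event of arbitrarily small probability. We assume both inequalities.

Suppose that realizable $M_p,M_q$ are stable under arbitrary switching, and put $N_j=S^{-1}M_jS$ for $j=p,q$. Among the images of a nonzero vector under all products of $N_p$ and $N_q$, the empty product included, choose one of largest norm and normalize it. This gives a unit vector $\xi$ all of whose images have norm at most $1$. With $\eta=N_p\xi$, equation~\eqref{eq:batch} yields
\begin{equation}\label{eq:small}
\|\Xi\xi\|\le1/\beta,\qquad\|\Xi'\xi\|\le s/\beta,\qquad\|\Xi'\eta\|\le s/\beta .
\end{equation}
Write $\eta=\mu\xi+a\zeta$ with $|\mu|\le1$, $a\ge0$ and a unit vector $\zeta\perp\xi$.

\emph{Case $a\ge s$.} By \eqref{eq:small}, $\|\Xi'\zeta\|\le2/\beta$. The pair $(\xi,\zeta)$ is a semialgebraic function of $(S\xi,S\eta)\in\cR_p$, and $\|\xi\|=1$. So it lies in a semialgebraic set of orthonormal pairs of dimension at most $n+r-1$. For each fixed orthonormal pair, $(\Xi\xi,\Xi'\zeta)$ is a standard Gaussian vector of length $n+r$.

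\emph{Case $a<s$.} Write $S\xi=\hat X_pg$ and $S\eta=\hat Y_pg$. Then $\|(\hat Y_p-\mu\hat X_p)g\|\le s$. So $g$ is within $Cs/\beta$ of a vector $g'$ in the $r$-dimensional kernel of $\hat Y_p-\mu\hat X_p$. Replace the first $2r+1$ coordinates of $\xi$ by those of $S^{-1}\hat X_pg'$. This moves $\xi$ by at most $C/\beta$, into a subspace that depends on $\mu$ and has dimension at most $r+(n-2r-1)$.

After normalization we obtain a unit vector $\xi'$ with $\|\Xi\xi'\|=O(1/\beta)$. Allowing for the parameter $\mu$, it lies in a semialgebraic set of dimension at most $n-r-1$. For each fixed unit vector, $\Xi\xi'$ is standard Gaussian of length $n-r$.

In both cases the set is determined before stage $q$, and its complexity is bounded in terms of $n$. If $d$ is the bound on its dimension, the Gaussian vector has length $d+1$. Take a $(2/\beta)$-net of $O(\beta^d)$ points in the set. Since $\|\Xi\|\le C$, the Gaussian vector has norm $O(1/\beta)$ at one of these points. For each point this has probability $O(\beta^{-d-1})$, and a union bound finishes the proof.
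\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Two planar modes}

Let $n=m=Q=2$, so that $T_*=7$. Three samples generically identify the pair $(A_1,B_1e_1)$. A deadbeat gain then realizes $M_1=\bigl[\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\bigr]$ in suitable orthonormal coordinates.

In these coordinates, sample mode $2$ at $(e_1,0)$, $(\varepsilon e_2,e_1)$ and $(0,e_2)$, and call the observations $y_1,y_2,y_3$. Choose a unit vector $w\perp y_3$ and put $\alpha=w^\top y_1$, $\gamma=w^\top y_2$. Then
\[
M_2=\frac{v\,[\,\alpha\ \ \gamma/\varepsilon\,]}{w^\top v},\qquad v=\begin{bmatrix}1\\-\varepsilon\alpha/\gamma\end{bmatrix},
\]
is realizable. Since $M_1^2=M_2^2=0$, only alternating products are nonzero. The closed loop is therefore stable under arbitrary switching if
\[
|\operatorname{tr}(M_1M_2)|=\varepsilon\,\frac{|a|\,\alpha^2}{|\gamma\,w^\top v|}<1 .
\]
For almost every system this holds for all small $\varepsilon$, so six samples suffice. No single $\varepsilon$ works for almost every system, in agreement with Theorem~\ref{thm:exact}.

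\subsection{Sample counts}

Table~\ref{tab} compares the counts. Its first two rows have the dimensions of the examples in~\cite{SGHW}. In the first, almost every rectifiable system has to be identified, even if the poles are free. In the second, the optimal count $22$ equals the total rank used in~\cite{SGHW}. That aircraft model is structured, so the generic bounds need not apply to it.

\begin{table}[ht]
\centering
\caption{Total numbers of samples.}\label{tab}
\begin{tabular}{cccc}
\toprule
$(n,m,Q)$&Identification&Rectification (Corollary~\ref{cor:planted})&CQLF (Theorem~\ref{thm:staged})\\
\midrule
$(6,2,4)$&32&32&--\\
$(7,5,2)$&24&22&--\\
$(9,8,4)$&68&64&52\\
$(3,3,10)$&60&58&40\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and outlook}\label{sec:concl}

For exact data and $Q(n-m)<n$, feedback rectification uses the least possible number of samples whenever the experiment is offline or has to succeed for almost every system. With prescribed poles, it gains nothing from adaptivity on generic systems. A general quadratic design does gain: for $m\ge n$ and an arbitrarily small failure probability, it needs only $\lceil4n/3\rceil$ samples per mode.

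We have not determined the optimal adaptive count for $n\ge4$. For $m\ge n$, the least common number of samples per mode lies between $6n/5$ and $\lceil4n/3\rceil$ for staged experiments. For unrestricted experiments our lower bound is only $n+1$. The construction also relies on freely chosen states and can produce very large gains. It remains open how much of the saving survives along a single trajectory, under a gain bound, or with noise.

\end{document}
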